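\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled, lined, linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{open}{Open Problem}
\newcommand{\ldim}{\mathsf{Ldim}}

\title{Online learning with consistent oracle by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learners whose only access to the hypothesis class is a \emph{consistent oracle}, which returns some hypothesis that fits the past examples. Kozachinskiy and Steifer (COLT'24) proved that $O(256^d)$ mistakes suffice on classes of Littlestone dimension $d$, with linear time per prediction.

We give a shorter, self-contained proof, which also lowers the bound to $O(d\,4^d)$. The learner is the restarted weighted majority vote of Assos et al.~(COLT'23). The analysis consists of the textbook estimate for weighted majority and one induction by double counting. With other constants, the same proof gives $O(d^3 3^d)$ mistakes, within a polynomial factor of the known lower bound $3^d$.
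\end{abstract}

\section{Introduction}

\paragraph*{Overview of online learning.}
An online learner is shown points one at a time and has to guess the binary label of each point before seeing it. The labels are promised to agree with some function from a class $H$. Littlestone~\cite{littlestone} showed that the least number of mistakes that a deterministic learner can guarantee is the depth of the deepest tree shattered by $H$, the \emph{Littlestone dimension} of $H$. His optimal learner repeatedly evaluates this dimension on subclasses, so it needs detailed knowledge of $H$.

\paragraph*{Oracles for online learning.}
Assos, Attias, Dagan, Daskalakis and Fishelson~\cite{assos} asked what can be done when the learner may only request some function from $H$ that fits the examples. They obtained $2^{O(d)}$ mistakes in dimension $d$. Their route to this bound passes through fat-threshold dimensions of convex hulls and the sequential fat-shattering dimension, and it leaves the base of the exponent unspecified.

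Kozachinskiy and Steifer~\cite{ks} designed a different learner with an elementary analysis. It makes $O(256^d)$ mistakes, and each prediction takes time linear in the number of past mistakes. The learner is a $16$-fold recursion that adds functions to a list, takes unweighted votes and deletes voters. The analysis bounds the dimension of every subset of the survivors in terms of its density, with a case distinction on how the subset is spread over the $16$ blocks. This is the simplest earlier proof we know of, and the best earlier bound. The same paper shows that $3^d$ mistakes can be forced and asks for the best base between $3$ and $256$. Attias, Hanneke and Ramaswami~\cite{ahr} later showed that exponentially many mistakes remain necessary with stronger oracles.

\paragraph*{Our results.}
We reprove the upper bound of~\cite{ks}, including the running time, with $O(d\,4^d)$ mistakes (Theorem~\ref{thm_main}). The learner works in phases and obtains one new function from the oracle after each phase. Weighted majority ensures that every old function errs on at least a third of the learner's mistakes in a phase, whereas functions obtained later err on none of them. Now take any set of the functions and cut it into the oldest three quarters and the newest quarter. By double counting, there is an example on which a third of the old part is wrong and all of the new part is right. This example separates one quarter of the set from another, so by induction any $4^k$ of the functions shatter a tree of depth $k$. That is the whole argument.

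The algorithm and Lemma~\ref{lem_third} are, up to constants, due to Assos et al.~\cite[Section 3]{assos}, and we prove the lemma by the calculation of Littlestone and Warmuth~\cite{lw}. Assos et al.\ also use this double count, in their bound in terms of the threshold dimension. There they apply it to the last phase and recurse only on the functions that err, which yields a family of thresholds of logarithmic size. The new step is Lemma~\ref{lem_tree}, where we cut in the interior and recurse on \emph{both} sides, which yields a shattered tree directly. It is a fractional version of the familiar binary search showing that $2^k$ thresholds have Littlestone dimension $k$. The idea of carrying all subsets of the oracle's answers through an induction based on Proposition~\ref{prop_glue} is already in~\cite{ks}.

The fraction $1/3$ can be pushed towards $1/2$, and then quarters become thirds. This gives $O(d^3 3^d)$ mistakes (Theorem~\ref{thm_three}). Hence the infimum of the bases in the question of~\cite{ks} is exactly $3$. We do not know if it is attained.

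\begin{open}
Can a learner with a consistent oracle guarantee $O(3^d)$ mistakes?
\end{open}

\paragraph*{Organization.}
Sections~\ref{sec_prel} and~\ref{sec_model} fix the definitions. Section~\ref{sec_alg} contains the proof of the main theorem. Section~\ref{sec_three}, on which that proof does not depend, tunes the constants.

\section{Preliminaries}
\label{sec_prel}

A \emph{class} is a non-empty set of functions from a domain $X$ to $\{0,1\}$. An \emph{example} is a pair $(x,y)\in X\times\{0,1\}$. A function $f$ \emph{agrees} with it if $f(x)=y$, and \emph{errs} on it otherwise.

Consider a complete binary tree in which each inner node carries a point of $X$ and has its two outgoing edges marked $0$ and $1$. A path from the root to a leaf then spells out a sequence of examples. A class $H$ \emph{shatters} the tree if, for each such path, some function in $H$ agrees with all examples on the path. The \emph{Littlestone dimension} $\ldim(H)$ is the supremum of the depths of the trees shattered by $H$. Every class shatters the tree of depth $0$, and enlarging a class cannot decrease its dimension. We need one more standard fact.

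\begin{prop}
\label{prop_glue}
Let $A$ and $B$ be classes of Littlestone dimension at least $k$. If all functions in $A$ err on an example $(x,y)$ and all functions in $B$ agree with it, then $\ldim(A\cup B)\ge k+1$.
\end{prop}
\begin{proof}
Put $x$ at the root. Attach a depth-$k$ tree shattered by $A$ to the edge $1-y$, and a depth-$k$ tree shattered by $B$ to the edge $y$. The result is shattered by $A\cup B$.
\end{proof}

\section{The model}
\label{sec_model}

We use the game from~\cite{ks}, which we call the \emph{consistent oracle model in dimension $d$}, for $d\ge1$. In round $r=1,2,\ldots$:
\begin{itemize}
\item Adversary presents a point $x_r\in X$;
\item Learner makes a prediction $\widehat y_r\in\{0,1\}$;
\item Adversary reveals a label $y_r\in\{0,1\}$ and a function $h_r\colon X\to\{0,1\}$ that agrees with $(x_1,y_1),\ldots,(x_r,y_r)$, subject to $\ldim(\{h_1,\ldots,h_r\})\le d$.
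\end{itemize}
The round is a \emph{mistake} if $\widehat y_r\ne y_r$. To \emph{call the oracle} after round $r$ means to take the function $h_r$. In particular, the game covers every consistent oracle for a fixed class of dimension at most $d$. As in~\cite{ks}, evaluating a function returned by the oracle at a point costs constant time.

\section{The algorithm}
\label{sec_alg}

\begin{theorem}
\label{thm_main}
There is a deterministic learner that, for every $d$, makes at most
\[15(2d+3)\,4^{d+1}=O(d\,4^d)\]
mistakes, and so $O(256^d)$ mistakes, in the consistent oracle model in dimension $d$. The time it spends on a prediction is linear in the number of its previous mistakes.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $\ell_n=\lceil\log_2(n+2)\rceil$. The learner is Algorithm~\ref{alg}, which does not use $d$. In phase $n$ it holds functions $f_1,\ldots,f_n$ and runs weighted majority over them, with fresh weights, until it has made $15\ell_n$ mistakes. The examples from these mistakes form a list $S_n$, whose entries we count with multiplicity. Then it calls the oracle to get $f_{n+1}$. In phase $0$ there are no voters, so every vote is a tie.

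\begin{algorithm}[ht]
\caption{\texttt{Learner}}\label{alg}
\For{phase $n=0,1,2,\ldots$}{
  set $w_1,\ldots,w_n:=1$ and let $S_n$ be the empty list\;
  \While{$|S_n|<15\ell_n$}{
    receive $x$\;
    predict the bit $\widehat y$ that maximizes $\sum_{i\le n:\,f_i(x)=\widehat y}w_i$, taking $0$ in a tie\;
    receive $y$\;
    \If{$y\ne\widehat y$}{
      append $(x,y)$ to $S_n$ and halve $w_i$ for every $i\le n$ with $f_i(x)\ne y$\;
    }
  }
  call the oracle and name its answer $f_{n+1}$\;
}
\end{algorithm}

By the rules of the game, every $f_i$ with $i>n$ agrees with all of $S_n$. The earlier functions are far from doing so.

\begin{lemma}
\label{lem_third}
If phase $n$ ends, then each of $f_1,\ldots,f_n$ errs on at least a third of $S_n$.
\end{lemma}
\begin{proof}
At a mistake, at least half of the total weight is halved, so the total is multiplied by at most $3/4$. Since $(3/4)^5<1/4$, the total weight at the end of the phase is at most
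\[n\,(3/4)^{15\ell_n}\le 2^{\ell_n}\,4^{-3\ell_n}=2^{-5\ell_n}.\]
Hence each weight was halved at least $5\ell_n=|S_n|/3$ times.
\end{proof}

\begin{lemma}
\label{lem_tree}
If $I$ is any set of $4^k$ indices of functions obtained by the learner, then $\ldim(\{f_i : i\in I\})\ge k$.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Let $|I|=4s$ with $s=4^k$. Call the $3s$ smallest indices in $I$ \emph{old} and the other $s$ \emph{new}, and let $n$ be the largest old index. Phase $n$ has ended, because a function of larger index was obtained.

By Lemma~\ref{lem_third}, each of the $3s$ old functions errs on at least a third of $S_n$. Together they make at least $s\,|S_n|$ errors on $S_n$, so on some example in $S_n$ at least $s$ old functions err. The $s$ new functions all agree with this example, since their indices exceed $n$. Both groups have dimension at least $k$ by induction, and Proposition~\ref{prop_glue} gives $\ldim(\{f_i : i\in I\})\ge k+1$.
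\end{proof}

The oracle's answers have dimension at most $d$, so by Lemma~\ref{lem_tree} the learner never obtains $4^{d+1}$ functions. It therefore enters only phases $n$ with $0\le n<4^{d+1}$, and it makes at most $15\ell_n\le15(2d+3)$ mistakes in each. This proves the mistake bound.

As for the time, a round of phase $0$ takes constant time. In phase $n\ge1$, store the weights multiplied by $2^{15\ell_n}$, so that they and their sums are integers of $O(\ell_n)$ bits. A vote, an update or a reset then takes at most $n$ evaluations and $O(n\ell_n)$ bit operations. The learner has already made at least $15(\ell_0+\cdots+\ell_{n-1})\ge 15\log_2((n+1)!)=\Omega(n\ell_n)$ mistakes, so this cost is linear in their number.
\end{proof}

\section{Approaching the $3^d$ lower bound}
\label{sec_three}

Kozachinskiy and Steifer~\cite{ks} proved that, for every $d\ge1$, Adversary can force at least $3^d$ mistakes in the game of Section~\ref{sec_model}. The argument above shows that their base is optimal.

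\begin{theorem}
\label{thm_three}
For every $d\ge1$, there is a deterministic learner that makes $O(d^3 3^d)$ mistakes in the consistent oracle model in dimension $d$.
\end{theorem}
\begin{proof}
Let $\varepsilon=1/(d+1)$. We make two changes to Algorithm~\ref{alg}: weights are divided by $1+\varepsilon$ instead of $2$, and phase $n$ lasts for $m_n=\lceil20\,\varepsilon^{-2}\ln(n+2)\rceil$ mistakes.

\medskip
\textbf{Errors within a phase.} Each mistake now removes at least an $\varepsilon/(2+2\varepsilon)$ fraction of the total weight. Suppose that phase $n$ ends and that $f_i$, where $1\le i\le n$, errs on $t$ entries of $S_n$. Comparing its final weight with the total gives
\[e^{-\varepsilon t}\le(1+\varepsilon)^{-t}\le n\exp\Bigl(-\frac{\varepsilon m_n}{2+2\varepsilon}\Bigr).\]
Taking logarithms, and using $(2+2\varepsilon)(2+3\varepsilon)\le20$ in the last step, we get
\[\frac{t}{m_n}\ge\frac1{2+2\varepsilon}-\frac{\ln n}{\varepsilon m_n}\ge\frac1{2+2\varepsilon}-\frac{\varepsilon}{20}\ge\frac1{2+3\varepsilon}.\]

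\medskip
\textbf{The tree.} Define $s_0=1$ and $s_{k+1}=\lceil(2+3\varepsilon)s_k\rceil+s_k$. As in Lemma~\ref{lem_tree}, the functions with any $s_k$ given indices have dimension at least $k$. Indeed, among $s_{k+1}$ indices, call the $s_k$ largest new and the others old, and let $n$ be the largest old index. The old functions make at least $s_k|S_n|$ errors on $S_n$. So at least $s_k$ of them err on a common example in $S_n$, all the new ones agree with it, and Proposition~\ref{prop_glue} completes the induction step.

\medskip
\textbf{The count.} It follows that the learner enters only phases $n<s_{d+1}$. Since $s_{k+1}+1\le3(1+\varepsilon)(s_k+1)$, we have
\[s_{d+1}\le2\cdot3^{d+1}(1+\varepsilon)^{d+1}\le2e\cdot3^{d+1}.\]
Thus there are $O(3^d)$ phases, each with at most $m_n=O(d^3)$ mistakes.
\end{proof}

\end{document}
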